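# Asymptotically Sharp Round Bounds for Localized Data-driven Consensus of Anonymous Linear Agents on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long the followers of a leader-follower network must communicate before controllers designed from their own noisy data can be used together. The agents have identical unknown discrete-time linear dynamics, and the followers run one deterministic design rule without identifiers. Each follower is assumed to hold a solution of a local linear matrix inequality that certifies a consensus disc of radius $\bar\nu<1$. The multipliers in these solutions differ by a factor of at most $\kappa$. On directed graphs whose coupling matrix satisfies $\|W^s\|_\infty\le C\nu^s$ for all $s$, with $\nu<\bar\nu$, a linear rule achieves consensus after at most $\ln(C\kappa)/(2\ln(\bar\nu/\nu))$ rounds, without making the gains agree. For agents with at least two states and two inputs and for fixed $C$, this number is worst-case optimal as $\kappa\to\infty$, including its leading constant. The lower bound allows messages of unlimited size, and it also covers dynamic linear time-invariant controllers when $\nu>\bar\nu^2$. A second rule needs only the spectral bound $\rho(W)\le\nu$ and is asymptotically optimal up to a factor that depends only on the number of inputs.

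**Index Terms.** Data-driven control, multi-agent system, consensus, communication rounds, fundamental limitations.

## I. Introduction

Direct data-driven control computes feedback laws from measured trajectories without first identifying a model [2], [3]. Noisy data determine only a set of consistent systems, and the matrix S-lemma turns robust design over this set into a linear matrix inequality (LMI) [4], [5].

Several works carry these ideas over to networks. Output synchronization of heterogeneous agents is treated in [6]. Necessary and sufficient conditions for a common synchronizing gain are derived in [7] from the noise-free data of one agent. In [8], agents that each hold a few samples of a system compute stability certificates and controllers by communicating with their neighbors.

The starting point of this paper is the *localized* consensus problem of Chang, Jiao and Li [1]. Identical agents design their gains from different data, so the gains differ and the modal decomposition behind [9], [10] is unavailable. The remedy in [1] is an additional iteration that drives the gains asymptotically to a common value. With noisy data this value is the gain of the leader, so the data of the followers have no effect on the limiting controller. This leaves a basic question open: how much coordination does a localized design need?

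Two other lines of work bear on this question. Scale-free stability criteria [11], [12] allow independent designs once a common multiplier or frequency-domain constraint has been fixed. In the localized problem, however, the multipliers available to an agent depend on its private data. The theory of design with limited model information [13], [14] bounds the performance lost when subsystems do not know each other's parameters. Here the agents have the same parameters, and it is their different knowledge of them that can destroy stability.

We measure coordination by the number of communication rounds used before the controllers are fixed. Let $W$ be the coupling matrix of the followers and $\nu$ a bound on its spectral radius. Suppose that each follower can certify, by a local LMI, a consensus disc of radius $\bar\nu\in(\nu,1)$. Let $\kappa$ bound the mismatch between the local multipliers, and put $\varepsilon=\ln(\bar\nu/\nu)$. The contributions are as follows.

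1) If $\|W^s\|_\infty\le C\nu^s$ for all $s$, then $\ln(C\kappa)/(2\varepsilon)$ rounds suffice. The followers combine their LMI solutions linearly, and their gains need not agree (Theorem 1).

2) If only $\rho(W)\le\nu$ is known, then $k_p\ln\kappa/(2\varepsilon)$ rounds suffice on every directed graph, whatever its size. The factor $k_p$ depends only on the number $p$ of inputs, and $k_2=2$ (Theorem 2).

3) With at least two states and two inputs, every deterministic rule without identifiers needs $(\ln\kappa-2\ln\ln\kappa-O(1))/(2\varepsilon)$ rounds in the worst case. This holds even if the followers exchange all their data and ignore the LMI. It covers static gains, and also dynamic linear time-invariant (LTI) controllers of any order when $\nu>\bar\nu^2$ (Theorem 3).

The rule in 1) is therefore asymptotically optimal for fixed $C$. We know of no earlier lower bound on the communication needed for localized data-driven consensus.

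Section II formulates the problem and presents the two rules. Section III proves the lower bound. Section IV gives a numerical example, and Section V concludes.

*Notations:* $\rho(\cdot)$, $\|\cdot\|$ and $\|\cdot\|_\infty$ denote the spectral radius, the spectral norm and the maximum absolute row sum. Inequalities between symmetric matrices refer to the semidefinite order, and those between vectors are entrywise. We write $|x|_P^2=x^HPx$. The matrices $E_{12}$ and $E_{21}$ are the off-diagonal $2\times2$ matrix units, and $*$ marks a block determined by symmetry.

## II. Localized Data-driven Control with Finitely Many Rounds

### A. Problem formulation

A leader, indexed by $0$, and $N$ followers obey

$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad i=0,\dots,N,\tag{1}$$

where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^p$, $u_0=0$, and $(A,B)$ is unknown. Follower $i$ applies

$$u_i=K_i\zeta_i,\qquad \zeta_i=\sum_{j=0}^Nw_{ij}(x_i-x_j),\tag{2}$$

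where $w_{ij}\ge0$ and $\sum_{j=0}^Nw_{ij}=1$. For a graph with adjacency weights $a_{ij}$ and in-degrees $d_i$, one may take $w_{ij}=a_{ij}/d_i$. One may also take $w_{ij}=a_{ij}/(1+d_i)$ for $j\ne i$ and $w_{ii}=1/(1+d_i)$, as in [1].

Let $W=[w_{ij}]_{i,j=1}^N$. The graph has a spanning tree rooted at the leader exactly when $\rho(W)<1$. For $\nu\in(0,1)$ and $C\ge1$, define two classes of graphs of arbitrary size:

$$\mathcal G_\nu=\{W:\rho(W)\le\nu\},\qquad \mathcal G_{\nu,C}=\{W:\|W^s\|_\infty\le C\nu^s\ \text{for all }s\ge0\}.$$

Then $\mathcal G_{\nu,1}\subseteq\mathcal G_{\nu,C}\subseteq\mathcal G_\nu$, and every $W$ with $\rho(W)<\nu$ belongs to some $\mathcal G_{\nu,C}$.

The stacked vector $\zeta$ is the image of the tracking errors $x_i-x_0$ under the invertible matrix $(I-W)\otimes I$. Leader-follower consensus is therefore equivalent to Schur stability of

$$\zeta_i(t+1)=A\zeta_i(t)+B\big(u_i(t)-v_i(t)\big),\qquad v_i=\sum_{j=1}^Nw_{ij}u_j.\tag{3}$$

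Each follower holds a *record*: an input-state trajectory of length $T$, collected offline under process noise. With the usual data matrices,

$$X_{i+}=AX_{i-}+BU_{i-}+D_i.$$

**Assumption 1.** The matrix $[X_{i-}^T\ \ U_{i-}^T]^T$ has full row rank. The noise satisfies $[I\ \ D_i]\Psi[I\ \ D_i]^T\ge0$ for a known symmetric $\Psi$ whose lower right $T\times T$ block is negative definite.

Let $\mathcal Q_i$ be the set of systems consistent with record $i$ and this noise bound. The true system belongs to every $\mathcal Q_i$. Fix $\bar\nu\in(\nu,1)$ and put $\varepsilon=\ln(\bar\nu/\nu)$.

**Definition 1.** A triple $\Gamma=(\Phi,F,S)$, with $\Phi$ and $S$ symmetric, is a *certificate* for $(A,B)$ if

$$\begin{bmatrix}\Phi-BSB^T&0&A\Phi+BF\\ *&\bar\nu^{-2}S&F\\ *&*&\Phi\end{bmatrix}>0.\tag{4}$$

Its *gain* is $K=F\Phi^{-1}$, and its *multiplier* is $S\in\mathbb R^{p\times p}$.

This is the scaled small-gain condition of robust control [15]. By a Schur complement, it holds exactly when $\Phi>0$, $S>0$ and $\|J\|<1$, where

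$$J=\begin{bmatrix}\Phi^{-1/2}(A+BK)\Phi^{1/2}&-\Phi^{-1/2}BS^{1/2}\\ \bar\nu S^{-1/2}K\Phi^{1/2}&0\end{bmatrix}.\tag{5}$$

If $\|J\|^2\le\alpha<1$, then for all complex $\zeta$ and $v$,

$$|(A+BK)\zeta-Bv|^2_{\Phi^{-1}}+\bar\nu^2|K\zeta|^2_{S^{-1}}\le\alpha\big(|\zeta|^2_{\Phi^{-1}}+|v|^2_{S^{-1}}\big).\tag{6}$$

Taking $v=\mu K\zeta$ shows that $A+(1-\mu)BK$ is Schur stable for $|\mu|\le\bar\nu$. Hence $K$ achieves consensus on every graph in $\mathcal G_{\bar\nu}$, provided that all followers use it.

**Assumption 2.** Follower $i$ holds a triple $\Gamma_i=(\Phi_i,F_i,S_i)$ that is a certificate for every system in $\mathcal Q_i$. Moreover, $S_j\le\kappa S_i$ for all $i,j$.

**Definition 2.** An *$r$-round rule* is one deterministic algorithm run by every follower.

- A follower initially knows its record, its certificate, its incoming weights and the common parameters $\Psi,\nu,\bar\nu,\kappa,C$. It knows neither its index nor $N$.
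- In each round it broadcasts a message of arbitrary size. It receives the messages of the followers $j$ with $w_{ij}>0$, each labeled by its weight.
- After round $r$ it outputs a gain $K_i$. A *dynamic* rule may instead output any causal finite-dimensional LTI controller from $\zeta_i$ to $u_i$.

A rule *succeeds* on a class of graphs if the closed loop (3), including any controller states, is Schur stable for every graph in the class, every $(A,B)$, and all records and certificates satisfying Assumptions 1 and 2.

**Problem 1.** Determine the least $r$ for which a successful $r$-round rule exists.

### B. Data-driven control design

The design has three steps. We compute the local certificates, find a condition under which different certificates are compatible, and enforce this condition in finitely many rounds. Put

$$\mathcal N_i=\begin{bmatrix}I&X_{i+}\\0&-X_{i-}\\0&-U_{i-}\end{bmatrix}\Psi\begin{bmatrix}I&X_{i+}\\0&-X_{i-}\\0&-U_{i-}\end{bmatrix}^T.$$

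**Lemma 1.** Under Assumption 1, $(\Phi,F,S)$ is a certificate for all systems in $\mathcal Q_i$ if and only if, for some $\sigma\ge0$,

$$\begin{bmatrix}\Phi&0&0&0&0\\0&0&0&0&\Phi\\0&0&-S&0&F\\0&0&0&\bar\nu^{-2}S&F\\0&\Phi&F^T&F^T&\Phi\end{bmatrix}-\sigma\begin{bmatrix}\mathcal N_i&0\\0&0\end{bmatrix}>0.\tag{7}$$

*Proof.* We use the strict matrix S-lemma [5, Sec. 4], which states the following. Let $\mathcal M$ and $\mathcal N$ be symmetric. Suppose that the lower right block of $\mathcal N$ is negative definite and that the set $\{Z:[I\ Z]\mathcal N[I\ Z]^T\ge0\}$ is nonempty. Then $[I\ Z]\mathcal M[I\ Z]^T>0$ on this set if and only if $\mathcal M-\sigma\mathcal N>0$ for some $\sigma\ge0$.

For $\mathcal N=\mathcal N_i$ and $Z=[A\ B]$, this set is $\mathcal Q_i$, and Assumption 1 gives the hypotheses. Let

$$R=\begin{bmatrix}\bar\nu^{-2}S&F\\F^T&\Phi\end{bmatrix},\qquad P=\begin{bmatrix}0&0\\0&\Phi\\0&F\end{bmatrix}.$$

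Both (4) and (7) require $R>0$. Take $\mathcal M=\operatorname{diag}(\Phi,0,-S)-PR^{-1}P^T$. The Schur complements of $R$ in (4) and (7) are $[I\ Z]\mathcal M[I\ Z]^T$ and $\mathcal M-\sigma\mathcal N_i$, respectively. ∎

Assumption 2 thus holds, without any communication, whenever each follower can solve (7) together with $I\le S\le\kappa I$.

In the rest of this section, $\alpha\in(0,1)$ denotes an upper bound on $\|J\|^2$ for $\Gamma_1,\dots,\Gamma_N$ at the true system. The rules do not use $\alpha$.

**Lemma 2.** Let Assumptions 1 and 2 hold. Let each $\bar\Gamma_i=(\bar\Phi_i,\bar F_i,\bar S_i)$ be a nonzero nonnegative combination of $\Gamma_1,\dots,\Gamma_N$. Suppose that, for some $\chi>0$ with $\alpha\chi\rho(W)<\bar\nu^2$,

$$\sum_{j=1}^Nw_{ij}\bar S_j\le\chi\bar S_i,\qquad i=1,\dots,N.\tag{8}$$

Then the closed loop with the gains $K_i=\bar F_i\bar\Phi_i^{-1}$ has spectral radius at most $\sqrt\alpha$.

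*Proof.* For $\Phi,S>0$, the bound $\|J\|^2\le\alpha$ is equivalent to

$$\begin{bmatrix}\alpha\Phi-BSB^T&0&A\Phi+BF\\ *&\alpha\bar\nu^{-2}S&F\\ *&*&\Phi\end{bmatrix}\ge0.$$

This condition is linear in $\Gamma$, and all followers share the true system. Hence every $\bar\Gamma_i$ satisfies (6) at the true system.

Let $g_j=|u_j|^2_{\bar S_j^{-1}}$. The matrices $\begin{bmatrix}\bar S_j&u_j\\u_j^T&g_j\end{bmatrix}$ are positive semidefinite. Summing them with the weights $w_{ij}$, applying (8) and taking a Schur complement gives

$$|v_i|^2_{\bar S_i^{-1}}\le\chi\sum_jw_{ij}g_j.$$

Put $\nu_1=\bar\nu^2/(\alpha\chi)>\rho(W)$ and $\pi^T=\mathbf 1^T\sum_{s\ge0}(W/\nu_1)^s$. Then $\pi>0$ and $\pi^TW\le\nu_1\pi^T$. For $V=\sum_i\pi_i|\zeta_i|^2_{\bar\Phi_i^{-1}}$, inequality (6) yields

$$V(t+1)+\bar\nu^2\pi^Tg\le\alpha V(t)+\alpha\chi\pi^TWg\le\alpha V(t)+\bar\nu^2\pi^Tg.$$

Therefore $V(t+1)\le\alpha V(t)$. ∎

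The first rule is the linear iteration

$$\bar\Gamma_i(0)=\Gamma_i,\qquad \bar\Gamma_i(k+1)=\Gamma_i+\frac{\nu}{\bar\nu^2}\sum_{j=1}^Nw_{ij}\bar\Gamma_j(k).\tag{9}$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $W\in\mathcal G_{\nu,C}$. If $r\ge0$ and

$$r+1\ge\frac{\ln(C\kappa)}{2\varepsilon},$$

then the gains $K_i=\bar F_i(r)\bar\Phi_i(r)^{-1}$ achieve leader-follower consensus. The closed-loop spectral radius is at most $\sqrt\alpha$.

*Proof.* Put $\tau=\nu/\bar\nu^2$, so that $\tau\nu=e^{-2\varepsilon}$. By (9), $\bar S_i(r)=\sum_{s=0}^r\tau^s\sum_j(W^s)_{ij}S_j$. Hence

$$\tau\sum_jw_{ij}\bar S_j(r)=\bar S_i(r)-S_i+\tau^{r+1}\sum_j(W^{r+1})_{ij}S_j.$$

The last term is at most $C\kappa e^{-2\varepsilon(r+1)}S_i\le S_i$. So (8) holds with $\chi=1/\tau$. Since $\alpha\chi\rho(W)\le\alpha\bar\nu^2<\bar\nu^2$, Lemma 2 applies. ∎

The constant $C$ can grow with the network. The second rule removes it. For $p\ge2$, define

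$$d=\frac{p(p+1)}2,\qquad k_p=(p-1)(d-1),\qquad \beta=e^{-2\varepsilon/k_p}.$$

Each follower maintains a finite list of discounted certificates:

$$\mathcal L_i(0)=\{\Gamma_i\},\qquad \mathcal L_i(k+1)=\{\Gamma_i\}\cup\bigcup_{j\ge1:\,w_{ij}>0}\beta\mathcal L_j(k).$$

Let $\mathcal P$ be the cone of positive semidefinite $p\times p$ matrices, with $d$-dimensional Lebesgue measure. For $Y\in\mathcal P$, let $h_i(Y)$ be the maximum of $\operatorname{tr}(SY)$ over $(\Phi,F,S)\in\mathcal L_i(r)$. Let $\Gamma_i[Y]$ be the lexicographically first maximizer. Follower $i$ uses the gain of

$$\bar\Gamma_i=\int_{\mathcal P}\Gamma_i[Y]\,e^{-h_i(Y)}\,dY.\tag{10}$$

The integral converges because $h_i(Y)\ge\operatorname{tr}(S_iY)$. It is a nonzero nonnegative combination of the listed certificates.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $p\ge2$, and let $W\in\mathcal G_\nu$. If $r\ge0$ and

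$$r+1\ge\frac{k_p\ln\kappa}{2\varepsilon},$$

then the gains given by (10) achieve leader-follower consensus. The closed-loop spectral radius is at most $\sqrt\alpha$.

*Proof.* The list $\mathcal L_i(r)$ consists of the triples $\beta^s\Gamma_l$ for which a walk of length $s\le r$ leads from $l$ to $i$. Fix followers $i,j$ with $w_{ij}>0$. Each member of $\beta\mathcal L_j(r)$ either belongs to $\mathcal L_i(r)$ or has a multiplier of the form $\beta^{r+1}S_l\le\beta^{r+1}\kappa S_i\le S_i$. Thus $h_i\ge\beta h_j$ on $\mathcal P$.

The function $h_i$ is piecewise linear, and almost everywhere its gradient is the multiplier of $\Gamma_i[Y]$. For $Q\ge0$ and $t>0$,

$$0\le e^{-h_i(Y)}-e^{-h_i(Y+tQ)}\le t\,h_i(Q)e^{-h_i(Y)}.$$

Dominated convergence and the inclusion $\mathcal P+tQ\subseteq\mathcal P$ give

$$\operatorname{tr}(\bar S_iQ)=\lim_{t\downarrow0}\frac1t\int_{\mathcal P}\big(e^{-h_i(Y)}-e^{-h_i(Y+tQ)}\big)dY=\lim_{t\downarrow0}\frac1t\int_{\mathcal P\setminus(\mathcal P+tQ)}e^{-h_i(Y)}dY.$$

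In the last integral, use $h_i(Y)\ge h_j(\beta Y)$ and substitute $Y'=\beta Y$. This yields $\operatorname{tr}(\bar S_iQ)\le\beta^{1-d}\operatorname{tr}(\bar S_jQ)$ for all $Q\ge0$, that is, $\bar S_i\le\beta^{1-d}\bar S_j$.

All eigenvalues of $\bar S_j^{-1}\bar S_i$ are therefore at most $\beta^{1-d}$. So the smallest is at least $\beta^{k_p}\det\bar S_i/\det\bar S_j$, which means

$$\frac{\bar S_j}{\det\bar S_j}\le e^{2\varepsilon}\frac{\bar S_i}{\det\bar S_i}\qquad\text{whenever }w_{ij}>0.$$

Choose $\nu'\in(\nu,\nu/\alpha)$ and put $y=\sum_{s\ge0}(W/\nu')^s\mathbf 1$, so that $y>0$ and $Wy\le\nu'y$. Replacing $\bar\Gamma_i$ by $y_i\bar\Gamma_i/\det\bar S_i$ does not change the gains, so the followers need not know $y$. The rescaled certificates satisfy (8) with $\chi=e^{2\varepsilon}\nu'$, and $\alpha\chi\rho(W)\le\alpha\bar\nu^2\nu'/\nu<\bar\nu^2$. Lemma 2 applies. ∎

**Remark 1.** Convex combination of the variables $(\Phi,F)$ is a standard way to interpolate feedback gains [16]. The weights in (9) and (10) are chosen to produce the one-sided inequality (8), which is much weaker than agreement. Formula (10) is modeled on the Steiner point and its use in chasing nested convex bodies [17].

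**Remark 2.** If all multipliers are proportional, for instance if $p=1$, no round is needed on $\mathcal G_\nu$. Indeed, they can be rescaled to $y_iS_1$, with $y$ as above, and then (8) holds with $\chi=\nu'$.

The LMI of [1, Theorem 4] corresponds to (7) with $\bar\nu=\nu$ and $S$ a multiple of $I$. Its coupling matrix is symmetric with $\|W\|=\nu$, although it may have negative diagonal entries. Scaling each $S_i$ to $I$ and summing (6) over the followers shows that the initial gains of that theorem already achieve consensus. Their synchronization can be omitted. Coordination becomes an issue for data that admit a certificate only with a non-scalar multiplier.

## III. Lower Bound on the Number of Rounds

A rule could try to do better than (9) by sending raw data, intersecting the sets $\mathcal Q_i$, or placing compensating controllers where the data change. This section shows that none of this improves the leading term.

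We construct six records whose consistent sets are close to the six segments of a $3\times3$ grid. Any controller chosen from one record carries an implicit estimate of $B$. At some grid point, the estimates from both segments through it are poor. A Schwarz lemma then limits how far $r$ rounds can compensate for the two errors.

### A. Construction of the data

We take $n=p=2$ until the last step of the proof of Theorem 3. The noise bound is $DD^T\le I$, that is, $\Psi=\operatorname{diag}(I,-I)$. Let $\kappa\ge3$, let $\delta\in(0,1]$ satisfy $e^{-\delta}>\bar\nu$, and set

$$a=\frac{e^{-\delta}}{\bar\nu}>1,\qquad b=a\nu=e^{-\varepsilon-\delta},\qquad q=\sqrt{\kappa/3},\qquad M=\frac{q\delta}{4a}.\tag{11}$$

**Lemma 3.** Let $B_0$ be invertible, and let $E\ne0$ satisfy $E^2=0$. Consider the segment $\{(aI,B_0(I+\vartheta E)):|\vartheta|\le1\}$ and any neighborhood of it. There is a record with full row rank whose consistent set contains the segment and is contained in the neighborhood. Its length can be any sufficiently large integer.

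*Proof.* Write $B_0E=fg^T$ with $|f|=1$, and let $f_\perp$ be a unit vector orthogonal to $f$. The vector $g_\perp=B_0^{-1}f$ satisfies $g^Tg_\perp=\operatorname{tr}E=0$.

For $k\ge3$, define a record of length $k+2$ by $x(0)=0$, $x(1)=f_\perp$ and $x(t+1)=ax(t)+B_0u(t)$ for $t\ge1$. The only nonzero inputs are

$$u(1)=\pm g/|g|^2,\qquad u(k)=kg_\perp,$$

with the sign chosen so that $f_\perp^Tx(2)\ne0$.

For the system with parameter $\vartheta$, the only nonzero noise samples are $d(0)=f_\perp$ and $d(1)=\mp\vartheta f$. So the whole segment is consistent.

Conversely, let $(aI+\Delta_A,B_0+\Delta_B)$ be consistent. Again $d(0)=f_\perp$, which forces $\sum_{t\ge1}d(t)d(t)^T\le ff^T$. Thus

$$\Delta_Ax(t)+\Delta_Bu(t)\in[-1,1]f,\qquad t=1,\dots,k+1.$$

We have $x(k-1)=a^{k-3}x(2)$, $x(k)=ax(k-1)$ and $x(k+1)=a^2x(k-1)+kf$. The samples $t=k-1,k,k+1$ therefore give

$$|\Delta_Ax(2)|\le a^{3-k},\qquad |\Delta_Bg_\perp|\le\frac{1+a}k,\qquad |\Delta_Af|\le\frac{1+a^2}k.$$

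Hence $\Delta_A\to0$ and $\Delta_Bg_\perp\to0$ uniformly as $k\to\infty$. The sample $t=1$ now gives $\Delta_B=\vartheta fg^T+o(1)$ with $|\vartheta|\le1$. In particular the consistent set is bounded, which implies full row rank. ∎

Put $\mathsf U(t)=I+tE_{12}$ and $\mathsf L(s)=I+sE_{21}$, and consider the systems

$$A=aI,\qquad B(s,t)=\big(\mathsf L(s)\mathsf U(t)\big)^{-1},\qquad |s|,|t|\le M.\tag{12}$$

A *row* fixes $s\in\{-M,0,M\}$ and lets $t$ vary over $[-M,M]$. A *column* fixes $t\in\{-M,0,M\}$ and lets $s$ vary.

**Lemma 4.** Each of the three rows and three columns has a record, consistent with all its systems, and a certificate valid on the whole consistent set. The six records have full row rank and equal length, and any two of the six multipliers satisfy $S\le\kappa S'$.

*Proof.* Each row or column is a segment as in Lemma 3. For a row, take

$$B_0=\mathsf L(-s),\qquad E=-M\mathsf L(s)E_{12}\mathsf L(-s),\qquad R=\mathsf L(s)\operatorname{diag}(q^{1/2},q^{-1/2}).$$

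For a column, take

$$B_0=\mathsf U(-t),\qquad E=-ME_{21},\qquad R=\operatorname{diag}(q^{-1/2},q^{1/2}).$$

In both cases $\tilde E=\vartheta R^{-1}ER$ has norm at most $M/q=\delta/(4a)$. Choose

$$S=RR^T,\qquad \Phi=e^\delta B_0SB_0^T,\qquad F=-aB_0^{-1}\Phi.$$

Up to orthogonal factors on the left and right, the matrix (5) is

$$-\begin{bmatrix}a\tilde E&e^{-\delta/2}(I+\tilde E)\\ e^{-\delta/2}I&0\end{bmatrix}.$$

Its norm is at most $e^{-\delta/2}+\sqrt{a^2+1}\,\delta/(4a)\le1-3\delta/8+\sqrt2\,\delta/4<1$. So (4) holds on the compact segment, and hence on a neighborhood of it. Lemma 3 supplies the records.

All six multipliers have determinant one, and the three column multipliers coincide. For a row multiplier $S$ and the column multiplier $S'$,

$$\operatorname{tr}(S'^{-1}S)=q^2+s^2+q^{-2}\le3q^2=\kappa,$$

because $|s|\le M\le q$ and $q\ge1$. The eigenvalues of $S'^{-1}S$ are reciprocal, so $S\le\kappa S'$ and $S'\le\kappa S$. ∎

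*The last assertion of Lemma 4 must be narrowed.* The proof establishes the multiplier bound for a row and a column, and for two columns. It can fail for two different rows, and we do not claim it in that case. Every network used below contains the records of at most one row and one column, so Assumption 2 holds in all of them.

### B. Analysis of an arbitrary rule

Fix an $r$-round rule, static or dynamic, that succeeds on $\mathcal G_{\nu,1}$. We use directed rings with $w_{i,i-1}=\nu$ and $w_{i0}=1-\nu$. Call each of the six record-certificate pairs a *type*. Each network uses either one type, with the true system anywhere on its segment, or one row type and one column type, with the true system at their crossing.

By induction on the rounds, the controller of follower $i$ is a function of the types of followers $i-r,\dots,i$ alone. It is therefore unchanged when a ring is replaced by several consecutive copies of itself. This is the covering argument for anonymous networks [18].

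The same sequence of $r+1$ types also occurs at the end of a directed path of $r+2$ followers, with the same weights except that the first follower listens only to the leader. This path belongs to $\mathcal G_{\nu,1}$, and its closed loop is block triangular. Hence each *local loop*, meaning (3) for one follower with $v_i$ as an external input, is Schur stable.

Let $K(z)$ be the transfer matrix of a controller. In its local loop, the transfer matrices from $v$ to $\zeta$ and from $v$ to $u$ are

$$H(z)=\big(K(z)-(z-a)B^{-1}\big)^{-1},\qquad \mathcal T(z)=K(z)H(z)=I+(z-a)B^{-1}H(z).$$

Both are analytic for $|z|\ge1$ and vanish at infinity. Thus $G(w)=\mathcal T(1/w)/(aw)$ is analytic for $|w|\le1$. At $w_0=1/a$ it satisfies

$$G(w_0)=I,\qquad \frac{dG}{dw}(w_0)=-aZ,\qquad Z=I-B^{-1}\hat B,\qquad \hat B=-aH(a).\tag{13}$$

Suppose that one controller gives stable local loops for both $B_1$ and $B_2$. Then

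$$H_1-H_2=(z-a)H_1(B_1^{-1}-B_2^{-1})H_2,$$

so $H_1(a)=H_2(a)$. Call a controller *pure* if it is chosen by a follower that sees only one type. For a pure controller, $\hat B$ is thus constant along the segment. It is the implicit estimate of $B$, and $Z$ is its relative error.

We use the following maximum principle. If a $2\times2$ matrix function $\Xi$ is analytic on the closed unit disc and $\rho(\Xi)\le1$ on the circle, then $\rho(\Xi)\le1$ on the disc. Indeed, $|\operatorname{tr}\Xi^k|\le2$ holds on the circle for all $k$, and hence on the disc.

**Lemma 5.** Consider a cyclic sequence of $l\ge1$ types, and let $\Pi=G_l\cdots G_1$ be the product of the corresponding functions $G$. Then $\rho(\Pi(w))\le b^{-l}$ for $|w|\le1$.

*Proof.* Since $\nu\mathcal T(1/w)=bwG(w)$, the gain around the cycle is $\Lambda(w)=(bw)^l\Pi(w)$. Take the ring made of $k\ge2$ copies of the sequence. Its characteristic polynomial is the product of the local characteristic polynomials and $\det(I-\Lambda(1/z)^k)$. All these rings are stable, so no root of unity is an eigenvalue of $\Lambda(w)$ for $|w|\le1$.

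Suppose that $\rho(\Lambda)>1$ somewhere on the closed disc. Since $\Lambda(0)=0$, there is an interior point $w_1$ at which $\Lambda$ has an eigenvalue $\lambda_1$ of modulus one. The function $\det(\lambda_1I-\Lambda(w))$ vanishes at $w_1$ but not at $0$. By Hurwitz's theorem, $\det(\lambda I-\Lambda(w))$ has a zero near $w_1$ for every root of unity $\lambda$ close enough to $\lambda_1$. This is a contradiction.

Hence $\rho(b^l\Pi)\le1$ on the circle, and the maximum principle gives the claim. ∎

Define

$$\eta=\frac{b^{-1}-b}{a-a^{-1}}.$$

**Lemma 6.** The matrix $Z$ of a pure controller satisfies $\rho(Z)\le\eta$ along its whole segment. At the crossing of a row and a column, the matrices $Z_{\rm r}$ and $Z_{\rm c}$ of the two pure controllers satisfy

$$|\operatorname{tr}(Z_{\rm r}Z_{\rm c})|\le15\,\eta^2b^{-2(r+1)}.\tag{14}$$

*Proof.* Let $\varphi(w)=(w-w_0)/(1-w_0w)$, which has modulus one on the circle. For a pure controller, Lemma 5 with $l=1$ gives $\rho(bG)\le1$. The function

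$$\Xi=\varphi^{-1}(bG-bI)(I-b^2G)^{-1}$$

is analytic on the closed disc by (13). The map $\lambda\mapsto(\lambda-b)/(1-b\lambda)$ preserves the closed disc, so $\rho(\Xi)\le1$ on the circle, and hence at $w_0$. Since $\Xi(w_0)=-ab(1-a^{-2})Z/(1-b^2)=-Z/\eta$, the first claim follows.

Now take the cyclic sequence with $r+j$ followers of the row type and then $r+j'$ followers of the column type, where $j,j'\ge0$. The first $r$ followers of each block see both types, and what they see does not depend on $j$ or $j'$. The other followers use the pure controllers. The product in Lemma 5 is thus

$$G_{\rm c}^{j'}\,\Theta_{\rm c}\,G_{\rm r}^{j}\,\Theta_{\rm r}.$$

Here $\Theta_{\rm r}$ and $\Theta_{\rm c}$ are products of $r$ factors, do not depend on $j,j'$, and equal $I$ at $w_0$. The trace of this product has modulus at most $2b^{-2r-j-j'}$. This also holds for the empty product.

Put $m=\lceil1/\ln(1/b)\rceil$, so that $b^{-m}\le e/b$, and define

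$$\psi=\operatorname{tr}\big[(G_{\rm c}^m-I)\,\Theta_{\rm c}\,(G_{\rm r}^m-I)\,\Theta_{\rm r}\big].$$

This is a signed sum of the four traces with $j,j'\in\{0,m\}$. Hence $|\psi|\le8b^{-2r-2m}\le8e^2b^{-2(r+1)}$ on the disc. By (13),

$$\psi(w)=m^2a^2\operatorname{tr}(Z_{\rm r}Z_{\rm c})(w-w_0)^2+O\big((w-w_0)^3\big).$$

The leading coefficient does not depend on the controllers of the followers that saw both types. The scalar maximum principle, applied to $\psi/\varphi^2$, gives

$$m^2(a-a^{-1})^2\,|\operatorname{tr}(Z_{\rm r}Z_{\rm c})|\le8e^2b^{-2(r+1)}.$$

Finally, $m(a-a^{-1})=m(b^{-1}-b)/\eta\ge2m\ln(1/b)/\eta\ge2/\eta$. Since $2e^2<15$, (14) follows. ∎

The next lemma shows that the left side of (14) is large at some crossing.

**Lemma 7.** Let $\theta\in(0,1/2]$ satisfy $\eta\le1/\theta$ and $\eta\le\theta^4M/4$. Suppose that, for each of the six pure controllers and along its whole segment, every eigenvalue $\lambda$ of $Z$ satisfies $|1-\lambda|\ge2\theta$. Then at some crossing

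$$|\operatorname{tr}(Z_{\rm r}Z_{\rm c})|\ge\theta^8M^2/2.$$

*Proof.* Let $\hat B_{{\rm r},s}$ and $\hat B_{{\rm c},t}$ be the implicit estimates of row $s$ and column $t$. By (12) and (13),

$$\begin{aligned}\Omega&:=\mathsf L(-s)Z_{\rm r}\mathsf L(s)=I-\mathsf U(t)P,& P&=\hat B_{{\rm r},s}\mathsf L(s),\\ \Omega'&:=\big(\mathsf L(-s)Z_{\rm c}\mathsf L(s)\big)^T=I-\mathsf U(s)P',& P'&=\big(\mathsf U(t)\hat B_{{\rm c},t}\big)^T.\end{aligned}$$

The matrix $P$ is constant along the row, $P'$ is constant along the column, and $\operatorname{tr}(Z_{\rm r}Z_{\rm c})=\sum_{k,l}\Omega_{kl}\Omega'_{kl}$. We analyze $\Omega$ along a row. The same argument applies to $\Omega'$ along a column.

We have $\Omega_{21}=-P_{21}$, $\Omega_{22}=1-P_{22}$ and $\Omega_{12}=-P_{12}-tP_{22}$. Also

$$\det\Omega=1-\operatorname{tr}P+\det P-tP_{21}.$$

By Lemma 6, $|\det\Omega|\le\eta^2$ at $t=\pm M$. Hence $|\Omega_{21}|\le\eta^2/M$. Evaluating the characteristic polynomial of $\Omega$, with roots $\lambda_1,\lambda_2$, at a diagonal entry gives

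$$(\Omega_{kk}-\lambda_1)(\Omega_{kk}-\lambda_2)=-\Omega_{12}\Omega_{21},\qquad k=1,2.\tag{15}$$

We claim that $|\Omega_{12}|\ge\theta^4M$ at two or more of the three crossings on the row.

- If $|P_{22}|\ge\theta$, the three values of $\Omega_{12}$ are at least $\theta M$ apart. At most one of them has modulus below $\theta M/2$, and $\theta/2\ge\theta^4$.
- If $|P_{22}|<\theta$, then $|\Omega_{22}-\lambda_l|\ge|1-\lambda_l|-|P_{22}|\ge\theta$ for $l=1,2$. By (15), $|\Omega_{12}|\ge\theta^2M/\eta^2\ge\theta^4M$ for every $t$.

Each of the six segments thus excludes at most one of the nine crossings. At a remaining crossing, both $x=|\Omega_{12}|$ and $x'=|\Omega'_{12}|$ are at least $\theta^4M$. There we have $\eta\le x/4$ and $|\Omega_{21}|\le\eta^2/M\le x/256$. By (15),

$$|\Omega_{kk}|\le\eta+\sqrt{|\Omega_{12}\Omega_{21}|}\le5x/16.$$

The same bounds hold for $\Omega'$ with $x'$ in place of $x$. Consequently,

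$$|\operatorname{tr}(Z_{\rm r}Z_{\rm c})|\ge xx'\big(1-2(5/16)^2-256^{-2}\big)\ge\theta^8M^2/2.\qquad∎$$

These lemmas lead to the main result.

**Theorem 3.** Let $n,p\ge2$ and $0<\nu_0<\bar\nu<1$. There is a constant $c$, depending only on $\nu_0$ and $\bar\nu$, with the following property. For all $\nu\in[\nu_0,\bar\nu)$ and $\kappa\ge3$, every $r$-round rule with static gains that succeeds on $\mathcal G_{\nu,1}$ satisfies

$$r\ge\frac{\ln\kappa-2\ln\ln\kappa-c}{2\ln(\bar\nu/\nu)}.\tag{16}$$

If $\nu_0>\bar\nu^2$, the same bound holds for dynamic rules.

Consequently, in either case and for each fixed $C\ge1$, the least number of rounds on $\mathcal G_{\nu,C}$ is

$$r^\star=\big(1+o(1)\big)\frac{\ln\kappa}{2\ln(\bar\nu/\nu)}\qquad\text{as }\kappa\to\infty,\tag{17}$$

uniformly in $\nu\in[\nu_0,\bar\nu)$. On $\mathcal G_\nu$, the least number lies between $1-o(1)$ and $k_p$ times $\ln\kappa/(2\ln(\bar\nu/\nu))$.

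*Proof.* First let $n=p=2$. Put $\ell=\ln\kappa>1$, $\varepsilon_0=\ln(\bar\nu/\nu_0)$ and $\varepsilon_1=\ln(1/\bar\nu)$. All constants below depend only on $\nu_0$ and $\bar\nu$. We may assume $\ell\ge\ell_0$ for a large constant $\ell_0$, since otherwise (16) is trivial for $c\ge\ell_0$.

Choose $\delta=\varepsilon/\ell$ in (11), with $\ell_0$ so large that $\delta\le\min\{1,\varepsilon_1/2\}$. Then

$$\eta=\frac{\sinh(\varepsilon+\delta)}{\sinh(\varepsilon_1-\delta)}\le c_1\varepsilon\le c_1\varepsilon_0.$$

The eigenvalues of $Z$ stay a constant distance away from $1$, for the following reasons.

- For a static gain, $aI+BK$ is Schur stable. So the eigenvalues of $KB$ are nonzero and have modulus less than $2a$. Since $I-Z=-a(KB)^{-1}$, every eigenvalue $\lambda$ of $Z$ satisfies $|1-\lambda|>1/2$.
- For a dynamic rule with $\nu_0>\bar\nu^2$, we have $\varepsilon_0<\varepsilon_1$. For large $\ell_0$, $\eta$ is then bounded by a constant less than one, and $|1-\lambda|\ge1-\eta$ by Lemma 6.

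In both cases there is a constant $\theta\in(0,1/2]$ with $\eta\le1/\theta$ and $|1-\lambda|\ge2\theta$. If $\eta\le\theta^4M/4$, Lemmas 6 and 7 give

$$b^{-2(r+1)}\ge\frac{\theta^8M^2}{30\,\eta^2}.$$

If $\eta>\theta^4M/4$, the right side is less than one, so the inequality still holds. By (11), $M/\eta\ge\bar\nu\sqrt{\kappa/3}/(4c_1\ell)$. Taking logarithms,

$$2(r+1)\varepsilon\,(1+1/\ell)\ge\ell-2\ln\ell-c_2$$

for a constant $c_2\ge0$. The right side is at most $\ell$, so dividing by $1+1/\ell$ lowers it by less than one. Since $\varepsilon\le\varepsilon_0$, (16) follows with $c=\max\{\ell_0,\,c_2+1+2\varepsilon_0\}$.

For general $n,p\ge2$, add $p-2$ inputs with no effect and $n-2$ decoupled states. Let the added states follow the nilpotent shift $e_3\mapsto e_4\mapsto\dots\mapsto e_n\mapsto0$. Prefix the record of Lemma 3 with three pieces, each of which ends at the zero state:

- the free response from $ke_3$, if $n>2$;
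- an input pulse of size $k$ in each added input channel;
- for each added state $e_l$, a transition from $(x,u)=(0,0)$ to $e_l$, followed by the free response.

The third piece exhausts the noise bound in the added directions. As in Lemma 3, every noise sample at a nonzero $(x,u)$ then lies in $[-1,1]f$. The first two pieces make the added columns of $\Delta_A$ and $\Delta_B$ of order $1/k$. So Lemma 3 remains valid.

Extend each certificate by padding $F$ with zeros, $S$ with an identity block, and $\Phi$ with a strict Lyapunov matrix for the shift. The extended triples are certificates with the same multiplier bounds. The closed loop is block triangular, so controllers that stabilize the extended network also stabilize the original one when restricted to their first two inputs and outputs. Lemmas 5–7 used only the stability of rings and paths with the systems (12). Hence (16) holds for all $n,p\ge2$.

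The last two assertions follow from (16), Theorems 1 and 2, and the inclusions $\mathcal G_{\nu,1}\subseteq\mathcal G_{\nu,C}\subseteq\mathcal G_\nu$. ∎

**Remark 3.** Each record above is informative for consensus in the sense of [1, Definition 1], read for the protocol (2): it determines one gain that works for all consistent systems, and does so on every graph in $\mathcal G_\nu$. Given any $\nu\in(0,1)$, take $\nu_0=\nu$ and $\bar\nu\in(\nu,\sqrt\nu)$, and let $\kappa\to\infty$. It follows that for $n,p\ge2$ no fixed number of rounds handles all individually informative data, even with dynamic controllers. The need for coordination is therefore a property of the problem and does not come from the LMI (7).

**Remark 4.** On $\mathcal G_\nu$, the bound (16) persists if the leader knows $(A,B)$ and also sends messages. Replace each edge from the leader by a chain of $r+1$ extra followers, joined by unit weights and carrying the type of the follower they feed. The leader's messages then arrive too late. The spectral radius of $W$ is unchanged, and each ring or path remains a diagonal block of a block triangular closed loop, so the proof applies as written.

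**Remark 5.** Interpolation at an unstable pole is a classical source of robustness limits [19], and the first claim of Lemma 6 is an instance of the spectral Schwarz lemma [20]. The new step is the four-ring combination $\psi$. It isolates the interaction of two estimation errors from everything that the better-informed followers can do.

## IV. Numerical Example

The following example can be checked by hand. Let $A=2I_2$, $B=I_2$ and $N=2$, with $w_{12}=w_{21}=1/8$ and $w_{10}=w_{20}=7/8$. Take $\nu=1/8$, $C=1$ and $\bar\nu=1/4$. Suppose that the local designs are

$$K_1=\begin{bmatrix}-2&-4\\0&-2\end{bmatrix},\qquad K_2=K_1^T,\qquad S_1=\operatorname{diag}(256,1),\qquad S_2=\operatorname{diag}(1,256),$$

with $\Phi_i=2S_i$ and $F_i=K_i\Phi_i$. For both triples, $\|J\|\le1/\sqrt2+\sqrt{9/128}<0.98$. They are therefore certificates for any sufficiently accurate records, with $\kappa=256$. Either gain achieves consensus if both followers use it.

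If each follower keeps its own gain, the closed-loop characteristic polynomial is

$$\Big(z^2+\frac z2-\frac{17}{16}\Big)\Big(z^2-\frac z2+\frac{15}{16}\Big).$$

It has the root $-(1+3\sqrt2)/4\approx-1.31$, so consensus fails. Averaging the gains also fails, because $(K_1+K_2)/2$ is singular and the closed loop retains the eigenvalue $2$.

Theorem 1 prescribes $r=3$. Iteration (9) gives $\bar\Gamma_1(3)=\frac{17}{16}(\Gamma_1+\frac14\Gamma_2)$, and symmetrically for the second follower. The resulting gains are

$$\bar K_1=\begin{bmatrix}-2&-4/65\\-4/1025&-2\end{bmatrix},\qquad \bar K_2=\bar K_1^T.$$

They still differ, but the closed-loop matrix has norm at most $4/65+(2+4/65)/8<1/3$.

## V. Conclusion

We have determined the asymptotic number of communication rounds needed for localized data-driven consensus when anonymous followers hold local certificates. For agents with at least two states and two inputs, on the class $\mathcal G_{\nu,C}$ with fixed $C$, this number is given by (17) and is attained by a linear iteration on the certificates. Under a spectral radius bound alone, a number of rounds independent of the network size still suffices.

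Three questions remain open. The factor $k_p$ on $\mathcal G_\nu$ may not be optimal. The lower bound uses directed rings, so undirected graphs may need fewer rounds. It also does not cover rules with identifiers, or nonlinear and time-varying controllers.
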